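# Inverse barrier methods for box-constrained linear programming with $\tilde O\big((n/\epsilon)^{1/3}+1/\epsilon\big)$ linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *We consider linear programs in $n$ variables whose feasible region is a central section of a cube. They include $\ell_\infty$ regression and, by duality, $\ell_1$ regression. To reach relative accuracy $\epsilon$, the best known methods solve $\tilde O(\min\{n^{1/3}\epsilon^{-2/3},\sqrt n\})$ weighted least squares systems. We show that $\tilde O((n/\epsilon)^{1/3}+1/\epsilon)$ systems suffice. This is smaller by a power of $n$ whenever $\epsilon=n^{-a}$ with $0<a<1/2$.*

*The method is deterministic. It adds an inverse barrier of rank about $\log_2 n$ to the logarithmic barrier. The inverse term keeps all slacks above a multiple of $\epsilon$, so that the centering errors of long steps can be left uncorrected.*

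*If the feasible region has dimension $d$, a normalized inverse barrier reduces the bound to $\tilde O((d/\epsilon)^{1/3}+1/\epsilon)$, at the additional cost of $\tilde O(1/\epsilon)$ computations of leverage scores. The results extend to all feasible linear programs with bounded variables, provided that the bounds may be violated by a fraction $\epsilon$.*

Keywords: Linear programming, interior point method, inverse barrier function, $\ell_\infty$ regression, iteration complexity.

## 1. INTRODUCTION

Since Karmarkar [14], interior point methods have been compared by the number of linear systems they solve. With the logarithmic barrier, $O(\sqrt n\ln(n/\epsilon))$ systems give accuracy $\epsilon$ (Renegar [19], Gonzaga [12]). Lee and Sidford [16] replaced $n$ by the dimension $d$ of the feasible region, up to logarithmic factors.

The inverse barrier goes back to Carroll [3] and to Fiacco and McCormick [11]. Den Hertog, Roos and Terlaky [7] asked whether barriers other than the logarithm lead to effective methods, and analysed the barrier $\sum x_i^{-r}$ of rank $r$. For suitably scaled problems with variables bounded by 1 they obtained $O(\sqrt n\,(n/\epsilon)^{r/2}\ln(n/\epsilon))$ iterations, which never improves on the logarithmic bound. However, their Lemma 8 points to an advantage of a high rank: near the path the slacks are at least of order $\mu^{1/(r+1)}$, where $\mu$ is the barrier parameter. We use this effect to get below $\sqrt n$.

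We work with the pair of problems

$$(P)\quad \max\{c^Tx:\ Ax=0,\ -e\le x\le e\},\qquad\qquad (D)\quad \min\{\|s\|_1:\ A^Ty+s=c\}.$$

A feasible pair is called *$\epsilon$-optimal* if $\|s\|_1\le(1+\epsilon)c^Tx$. Problem $(D)$ is $\ell_1$ regression, and $(P)$ is the homogeneous form of $\ell_\infty$ regression. A *solve* is the solution of one system with matrix $AD^{-1}A^T$, where $D$ is positive diagonal.

For these problems reweighted least squares methods beat $\sqrt n$ at low accuracy. Christiano *et al.* [6], for flows, and Chin *et al.* [5], for regression, needed about $n^{1/3}$ solves for fixed $\epsilon$. Ene and Vladu [9] obtained $\tilde O(n^{1/3}\epsilon^{-2/3}+\epsilon^{-2})$. Carmon *et al.* [2] obtained $\tilde O(n^{1/3}\epsilon^{-2/3})$ by accelerating a ball optimization oracle, and showed that the exponent $2/3$ is optimal for that oracle. Jambulapati, Liu and Sidford [13] replaced $n$ by $d$. To our knowledge these are the best bounds available. In terms of $n$, they improve on the logarithmic barrier only for $\epsilon\gg n^{-1/4}$.

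We prove that an $\epsilon$-optimal pair can be found, deterministically and in exact arithmetic, with

$$O\Big(\Big(\frac n\epsilon\Big)^{1/3}\ln^{7/2}\frac n\epsilon+\frac1\epsilon\ln^{9/2}\frac n\epsilon\Big)$$

solves (Theorem 2). For $\epsilon\ge n^{-1/2}$ this is $\tilde O((n/\epsilon)^{1/3})$. So the exponent of $1/\epsilon$ is halved, and the bound stays below $\sqrt n$ for all $\epsilon\gg n^{-1/2}$. At $\epsilon=n^{-1/4}$, for example, it is $\tilde O(n^{5/12})$ instead of $\tilde O(n^{1/2})$. We also prove that $\tilde O((d/\epsilon)^{1/3}+1/\epsilon)$ solves suffice if $\tilde O(1/\epsilon)$ computations of leverage scores are allowed as well (Theorem 3).

The idea is as follows, with logarithmic factors suppressed. We take steps of length $\sqrt V$ in the Hessian norm, where $V$ may be large, so that $\sqrt{n/V}$ steps suffice. Coordinates that would move too far are held back by extra weights, which can be found with $V^{1/3}$ solves. Such a step leaves the path. But since the slacks are at least of order $\epsilon$, the error in the centrality condition has $\ell_1$ norm only $V/\epsilon$. A total error of order $n$ does not harm the duality gap. Hence we can take $V=n\epsilon^2$, which gives $1/\epsilon$ steps of $(n\epsilon^2)^{1/3}$ solves each.

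Several ingredients are known. The reweighting procedure of Section 3 adapts the energy arguments of [6], [9] and [13]. Perturbing the central path to allow longer steps is an idea of Mądry [17, 18]. It was developed for unit capacity flows, see also [1] and [15], in analyses that use the structure of these flows. Vladu [20] obtained $\tilde O(n^{1/3})$ iterations for quadratic programs with M-matrices. An inverse barrier of very small rank keeps slacks from becoming too small in the flow algorithm of Chen *et al.* [4]. Our normalized barrier is a form of the Lewis weight barrier of [16]. What we add is the $\ell_1$ estimate of the uncorrected errors, which needs no structure in $A$.

Section 2 introduces the barriers and bounds the duality gap. Section 3 constructs long steps with bounded coordinates. Section 4 contains the algorithms and their complexity, and Section 5 some remarks. The Appendix treats other forms of the problem.

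*Notation:* Products, quotients and functions of vectors are taken componentwise, and $e$ is the all-one vector. For $\omega\ge0$ we write $\|z\|_\omega^2=\sum\omega_iz_i^2$. We put $\ell=\ln(n/\epsilon)$, and $\tilde O$ hides a fixed power of $\ell$.

## 2. BARRIER FUNCTIONS AND THE DUALITY GAP

We assume that $n\ge3$, that $0<\epsilon\le1$, and that $A$ has full row rank. Let $\mathcal L$ be the null space of $A$ and $d=\dim\mathcal L$. We assume $c\notin\mathcal L^\perp$, since otherwise $x=s=0$ is optimal. Then the optimal value, denoted by $\mathrm{opt}$, is positive.

A solve gives, for any vector $g$, the unique $h\in\mathcal L$ with $Dh-g\in\mathcal L^\perp$. If the columns of $C$ form a basis of $\mathcal L$, it can also be carried out with the matrix $C^TDC$.

Let $e_1,\dots,e_n$ be the unit vectors and let $e_{n+i}=-e_i$. For $\|x\|_\infty<1$ the slacks are

$$\sigma_j=1-e_j^Tx,\qquad j=1,\dots,2n,$$

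and $p=e-|x|$ contains the smaller slack of each variable. We fix

$$r=\lceil\log_2 4n\rceil\ge4,\qquad \eta=\epsilon/32,$$

and use the barrier function

$$f(x)=B_0(x)+\frac1rB_r(x),\qquad B_r(x)=\sum_{j=1}^{2n}\Big(\frac{\eta}{\sigma_j}\Big)^r .$$

We require of the *base* $B_0$ that $\nabla B_0(0)=0$ and

$$\nabla B_0(x)=\sum_j\frac{w_j}{\sigma_j}e_j,\qquad w_j=w_j(x)\ge0,\qquad \sum_jw_j=\nu, \tag{1}$$

for a constant $\nu\in[1,2n]$. Then $\nabla f(0)=0$ and

$$\nabla f(x)=\sum_j\frac{\pi_j}{\sigma_j}e_j,\qquad \pi_j=w_j+(\eta/\sigma_j)^r .$$

Our algorithms stop as soon as $B_r(x)\ge\nu$. Since $\nu\le2^r$, the slacks are bounded below until then:

$$B_r(x)<\nu\quad\Longrightarrow\quad\sigma_j>\eta/2\ \text{ for all } j. \tag{2}$$

The path of $f$ consists of the points $x\in\mathcal L$ with $\nabla f(x)\in tc+\mathcal L^\perp$, $t\geq0$. The first lemma shows that a very weak form of this condition justifies the stopping rule.

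**LEMMA 1:** *Let $x\in\mathcal L$, $\|x\|_\infty<1$, $t>0$ and $s\in tc+\mathcal L^\perp$, and suppose that*

$$\|s-\nabla f(x)\|_1\le\nu. \tag{3}$$

*If $B_r(x)<\nu$ then $t(\mathrm{opt}-c^Tx)\le4\nu$. If $B_r(x)\ge\nu$ then the pair $x$, $s/t$ is $\epsilon$-optimal.*

*Proof:* Put $Y=\sum\pi_j/\sigma_j$ and $B=B_r(x)$. Then $\|\nabla f(x)\|_1\le Y$. Since $e_j^Tx=1-\sigma_j$, we also have $x^T\nabla f(x)=Y-\nu-B$. By (3),

$$\|s\|_1\le Y+\nu,\qquad tc^Tx=s^Tx\ge Y-2\nu-B .$$

Hence $\|s\|_1-tc^Tx\le3\nu+B$. Weak duality gives $t\cdot\mathrm{opt}\le\|s\|_1$, and the first claim follows.

Now let $B\ge\nu$. The slacks larger than $2\eta$ contribute at most $2n2^{-r}\le B/2$ to $B$. The other slacks therefore give $Y\ge B/(4\eta)=8B/\epsilon$. So $tc^Tx\ge5B/\epsilon$, whereas $\|s\|_1-tc^Tx\le4B$. □

We use two bases. The *logarithmic base* is $B_0=-\sum\ln\sigma_j$, with $w_j=1$ and $\nu=2n$. The *normalized base* is an inverse barrier whose constraints are scaled by the best Euclidean norm. With $a_j=C^Te_j$ and $\|a\|_M^2=a^TMa$, it is

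$$B_0(x)=\min_{M\succ0}\Big\{\frac1r\sum_j\Big(\frac{\|a_j\|_M}{\sigma_j}\Big)^r-\frac12\ln\det M\Big\}. \tag{4}$$

The expression in braces is strictly convex in $M$. Its level sets are compact, because the $a_j$ span $\mathbb R^d$. So there is a unique minimizer $M$, and we put $w_j=(\|a_j\|_M/\sigma_j)^r$. These numbers are the $\ell_r$ *Lewis weights* of the vectors $a_j/\sigma_j$.

For both bases we need the inequality

$$0\le(1+\delta)^{-\kappa}-1+\kappa\delta\le\kappa(\kappa+1)\delta^2\qquad\big(0<\kappa\le r+1,\ |\delta|\le\tfrac1{4r}\big). \tag{5}$$

It follows from Taylor's formula, because $(1-\frac1{4r})^{r+3}\ge1-\frac{r+3}{4r}\ge\frac12$.

The next lemma is used only in Section 4.3.

**LEMMA 2:** *The normalized base satisfies $\nabla B_0(0)=0$ and (1) with $\nu=d$, and the corresponding $f$ is convex. Let $G(x)$ be the vector with entries $\pi_i/\sigma_i^2+\pi_{n+i}/\sigma_{n+i}^2$, and let $R=f(x+h)-f(x)-\nabla f(x)^Th$. Then*

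(i) $R\ge\frac13\|h\|_{G(x)}^2$ *if* $|h|\le p/2$;

(ii) $R\le(r+1)\|h\|_{G(x)}^2$ *if* $|h|\le p/(4r)$;

(iii) $\|h/p\|_\infty^2\le8\|h\|_{G(x)}^2$ *if* $h\in\mathcal L$.

*Proof:* Indices with $a_j=0$ have $w_j=0$ and can be ignored in the sums belonging to $B_0$. For the others let $u_j=M^{1/2}a_j/\|a_j\|_M$. The optimality condition for (4) is

$$\sum_jw_ju_ju_j^T=I. \tag{6}$$

Hence $\sum w_j=d$ and $w_j\le1$.

Let $\|x+h\|_\infty<1$ and $\delta_j=-e_j^Th/\sigma_j$, so that $\|h\|_{G(x)}^2=\sum\pi_j\delta_j^2$. For any $M'=M^{1/2}ZM^{1/2}\succ0$, the $j$-th term of the sum in (4) at $x+h$ is

$$w_j(u_j^TZu_j)^{r/2}(1+\delta_j)^{-r}\ \ge\ w_j\Big(1+\frac r2\ln(u_j^TZu_j)-r\ln(1+\delta_j)\Big).$$

By concavity of the logarithm and (6),

$$\sum w_j\ln(u_j^TZu_j)\ge\sum w_ju_j^T(\ln Z)u_j=\ln\det Z .$$

This gives the first of the inequalities

$$-\sum w_j\ln(1+\delta_j)\ \le\ B_0(x+h)-B_0(x)\ \le\ \frac1r\sum w_j\big((1+\delta_j)^{-r}-1\big), \tag{7}$$

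and the choice $M'=M$ gives the second. The two bounds agree to first order, so $B_0$ is differentiable and (1) holds. At $x=0$ we have $w_i=w_{n+i}$, so the gradient vanishes there.

The inequalities (7) also hold for $B_r/r$, with weights $(\eta/\sigma_j)^r$. Hence they hold for $f$, with weights $\pi_j$. Thus $R\ge\sum\pi_j(\delta_j-\ln(1+\delta_j))\ge0$, and $f$ is convex. Part (i) follows from $\delta-\ln(1+\delta)\ge\delta^2/3$ for $|\delta|\le1/2$. Part (ii) follows from (5).

For (iii) write $h=CM^{1/2}\zeta$. Then $|\delta_j|=w_j^{1/r}|u_j^T\zeta|\le\|\zeta\|_2$. By (6), $\|\zeta\|_2^2=\sum w_j(u_j^T\zeta)^2$. The indices with $w_j<1/(4n)$ contribute at most half of this sum, and the others have $w_j^{2/r}\ge1/4$. Therefore $\sum w_j\delta_j^2\ge\|\zeta\|_2^2/8\ge\max_j\delta_j^2/8$. □

## 3. LONG STEPS WITH BOUNDED COORDINATES

In this section $\mathcal M$ is a diagonal scaling of $\mathcal L$. We are given a vector $g\notin\mathcal M^\perp$, a number $V>0$, and weights $\omega\ge0$ and a number $\gamma>0$ such that

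$$\gamma\|z\|_\infty^2\le\|z\|_\omega^2\qquad\text{for all } z\in\mathcal M. \tag{8}$$

The maximizer of $g^Tz$ over $\{z\in\mathcal M:\|z\|_\omega^2\le V\}$ may have large coordinates. The following procedure holds them back with extra weights $u$. Let $\theta$ be the smallest integer with $\theta^3\ge V/\gamma$.

**ALGORITHM 1** (input $g,\omega,V$):

*Step 0:* $u:=(V/n)e$;

*Step 1:* compute $\hat z\in\mathcal M$ with $(\omega+u)\hat z-g\in\mathcal M^\perp$, and put $E:=g^T\hat z$, $\alpha:=\sqrt{V/E}$, $z:=\alpha\hat z$;

*Step 2:* if $|z_i|>\theta$ for some $i$, then add $\gamma$ to $u_i$ for one such $i$ and go to Step 1;

*Step 3:* record the triple $(z,\alpha,uz)$, and then double $u_i$ for every $i$ with $|z_i|>1$;

*Step 4:* if fewer than $2r\theta$ triples have been recorded then go to Step 1, else return their average.

Step 1 takes one solve.

**LEMMA 3:** *Algorithm 1 uses at most $5r\theta$ solves. Its output $(z,\alpha,q)$ has $z\in\mathcal M$, $\alpha>0$ and*

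(a) $\|z\|_\infty\le2$ *and* $\|z\|_\omega^2\le V$;

(b) $\alpha g-\omega z-q\in\mathcal M^\perp$ *and* $\|q\|_1\le2\sqrt r\,V$;

(c) $\alpha\,g^Tz\ge V$.

*Proof:* Consider an update $u\mapsto u+\Delta$. We have $\|v\|_\Delta\le\|v\|_{\omega+u}$ for all $v\in\mathcal M$. This follows from (8) in Step 2, and from $\Delta\le u$ in Step 3.

For symmetric operators with $0\preceq K\preceq J$ and $J\succ0$, the inequality $1/(1+t)\le1-t/2$ on $[0,1]$ gives

$$(J+K)^{-1}\preceq J^{-1}-\tfrac12J^{-1}KJ^{-1}.$$

We apply this to the two quadratic forms on $\mathcal M$. The new value of $E$ is then at most

$$E-\tfrac12\|\hat z\|_\Delta^2=E\Big(1-\frac{\|z\|_\Delta^2}{2V}\Big).$$

Let $\Gamma$ be the sum of $\|z\|_\Delta^2$ over all updates so far, and let $E_0$ be the first value of $E$. Then $E\le E_0\exp(-\Gamma/2V)$.

Only coordinates with $|z_i|>1$ are updated, so $\|u\|_1\le V+\Gamma$. Thus no entry of $\omega+u$ has grown by more than a factor $n(1+\Gamma/V)$, and $E$ has not decreased by more than this factor. Hence

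$$\exp(\Gamma/2V)\le n(1+\Gamma/V)\le4n\exp(\Gamma/4V).$$

So at all times

$$\Gamma\le4V\ln4n\le3rV,\qquad\|u\|_1\le4rV .$$

Each update in Step 2 adds at least $\gamma\theta^2\ge V/\theta$ to $\Gamma$. There are therefore at most $3r\theta$ of them, which proves the bound on the number of solves.

A coordinate of $u$ is doubled at most $\log_2(4rn)\le2r$ times. So the sum of $|z_i|$ over the recorded triples is at most $2r\theta+2r\cdot\theta$, and the average has $\ell_\infty$ norm at most 2.

Every recorded triple satisfies

$$\|z\|_{\omega+u}^2=V,\qquad\alpha g-\omega z-uz\in\mathcal M^\perp,\qquad g^Tz=V/\alpha,$$

and $\|uz\|_1\le\|u\|_1^{1/2}\|z\|_u\le2\sqrt r\,V$. Averaging gives (b) and the rest of (a). Part (c) holds because the mean of $\alpha$ times the mean of $1/\alpha$ is at least 1. □

From (a) and (b) we obtain

$$\alpha\,g^Tv\le\sqrt V\,\|v\|_\omega+2\sqrt r\,V\|v\|_\infty\qquad\text{for all } v\in\mathcal M. \tag{9}$$

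## 4. PATH-FOLLOWING ALGORITHMS

### 4.1. The Outer Iteration

Let $x\in\mathcal L$ be an interior point with $B_r(x)<\nu$. A *$(V,\Lambda)$-step* at $x$ is a triple $(h,\alpha,\Delta s)$ with $h\in\mathcal L$, $\alpha>0$ and $\Delta s\in\alpha c+\mathcal L^\perp$, such that

$$|h|\le p/2,\qquad\alpha\,c^Th\ge V,\qquad\|\nabla f(x+h)-\nabla f(x)-\Delta s\|_1\le\Lambda V/\eta. \tag{10}$$

We shall construct such steps with $1\le\Lambda=r^{O(1)}$. Given $\Lambda$, let $N$ be the smallest positive integer with

$$N\ge\frac{3\Lambda}\eta\log_2\frac{4N}\eta,\qquad\text{and put}\qquad V=\frac\nu{N^2}. \tag{11}$$

Then $N=O(\Lambda\ell/\epsilon)$.

**ALGORITHM 2:**

*Step 0:* $x:=0$, $t:=0$, $s:=0$;

*Step 1:* if $B_r(x)\ge\nu$ then return $x$ and $s/t$;

*Step 2:* compute a $(V,\Lambda)$-step $(h,\alpha,\Delta s)$ at $x$;

*Step 3:* $x:=x+h$, $t:=t+\alpha$, $s:=s+\Delta s$, and go to Step 1.

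**THEOREM 1:** *For any base as in Section 2, Algorithm 2 returns an $\epsilon$-optimal pair after at most $K=\lfloor3N\log_2(4N/\eta)\rfloor$ steps.*

*Proof:* Since $B_r(0)=2n\eta^r<1$, at least one step is taken. Initially $s=\nabla f(x)$. After at most $K$ steps, (10) and (11) give

$$\|s-\nabla f(x)\|_1\le K\Lambda V/\eta\le\nu .$$

So Lemma 1 applies to the iterates $1,\dots,K$, and it suffices to show that one of them has $B_r(x)\ge\nu$.

Suppose not, and let $\psi=\mathrm{opt}-c^Tx$. Each of these iterates has $t\psi\le4\nu$ by Lemma 1. By (2) it also has $\|x\|_\infty\le1-\eta/2$, so that $\psi\ge\eta\cdot\mathrm{opt}/2$. Hence

$$\frac t\psi\le\frac{4\nu}{\psi^2}\le\frac{16\nu}{\eta^2\,\mathrm{opt}^2}.$$

After the first step $tc^Tx\ge V$, and so $t/\psi\ge V/\mathrm{opt}^2$.

In a later step put $a=\alpha/t$ and $b=c^Th/\psi\in(0,1)$. Then $ab\ge V/(4\nu)=1/(4N^2)$. The step multiplies $t/\psi$ by

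$$\frac{1+a}{1-b}\ge1+a+b\ge1+2\sqrt{ab}\ge1+\frac1N .$$

Therefore $2^{(K-1)/N}\le16N^2/\eta^2$, that is, $K\le1+2N\log_2(4N/\eta)$. This contradicts the definition of $K$, because $N\log_2(4N/\eta)\ge7$. □

### 4.2. Steps Without Centering

For the logarithmic base one call of Algorithm 1 gives a step. The resulting method is a reweighted form of affine scaling [8] that never recenters.

**LEMMA 4:** *For the logarithmic base and $\Lambda=34r^{3/2}$, a $(V,\Lambda)$-step can be computed with $O(r+r^{5/3}V^{1/3})$ solves.*

*Proof:* The Hessian $H=\nabla^2f(x)$ is diagonal, with $H_{ii}\ge p_i^{-2}$. Put

$$\rho=\frac p{8r},\qquad\mathcal M=\{z:\rho z\in\mathcal L\},\qquad g=\rho c,\qquad\omega_i=\rho_i^2H_{ii}.$$

Then $\mathcal M^\perp=\rho\mathcal L^\perp$, and (8) holds with $\gamma=1/(64r^2)$. Let $(z,\alpha,q)$ be the output of Algorithm 1, and define

$$h=\rho z,\qquad\Delta s=Hh+q/\rho .$$

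By Lemma 3 the number of solves is as stated, and

$$\Delta s\in\alpha c+\mathcal L^\perp,\qquad|h|\le p/(4r),\qquad\alpha c^Th\ge V,\qquad h^THh\le V.$$

The $i$-th entry of $\nabla f$ is a sum of terms $\pm a\sigma^{-\kappa}$, where $a>0$, $\kappa\in\{1,r+1\}$ and $\sigma$ is a slack of $x_i$. Such a term contributes $a\kappa\sigma^{-\kappa-1}$ to $H_{ii}$. By (5), its linearization error is at most

$$\frac{\kappa+1}\sigma\cdot a\kappa\sigma^{-\kappa-1}h_i^2 .$$

Summing these errors and using (2), we get

$$\|\nabla f(x+h)-\nabla f(x)-Hh\|_1\le2(r+2)V/\eta .$$

By (2) and Lemma 3(b) we also have $\|q/\rho\|_1\le32r^{3/2}V/\eta$. Since $r+2\le r^{3/2}$, this proves (10). □

We can now state the main result.

**THEOREM 2:** *With the logarithmic base, Algorithm 2 finds an $\epsilon$-optimal pair for $(P)$ and $(D)$ with*

$$O\big((n/\epsilon)^{1/3}\ell^{7/2}+\epsilon^{-1}\ell^{9/2}\big)$$

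*solves, and $O(n)$ further operations per solve. For $\epsilon\ge n^{-1/2}$ the number of solves is $\tilde O((n/\epsilon)^{1/3})$.*

*Proof:* We have $r=O(\ell)$, $N=O(\ell^{5/2}/\epsilon)$, $K=O(N\ell)$ and $V=2n/N^2$. By Theorem 1 and Lemma 4 the number of solves is

$$O\big(N\ell^2+(nN)^{1/3}\ell^{8/3}\big),$$

which gives the bound. If $\epsilon\ge n^{-1/2}$ then $1/\epsilon\le(n/\epsilon)^{1/3}$. □

### 4.3. Steps for the Normalized Barrier

For the normalized base we have only the estimates of Lemma 2, which do not control the linearization error of the gradient. We therefore obtain a step by minimizing a local penalized function.

**LEMMA 5:** *For the normalized base, $\Lambda=7000r^{7/2}$ and $V$ as in (11), a $(V,\Lambda)$-step can be computed with $\tilde O(1+V^{1/3})$ solves and $\tilde O(1)$ evaluations of the weights $w$ to relative accuracy $(\epsilon/n)^{O(1)}$.*

*Proof:* Put

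$$\rho=\frac p{24r},\qquad\mathcal M=\{z:\rho z\in\mathcal L\},\qquad W=18rV,\qquad\Phi(z)=\frac Wn\sum_i(\cosh z_i-1).$$

If $\|z\|_\infty\le3r$, then each slack of $x+\rho z$ lies between $7/8$ and $9/8$ times its value at $x$. By Lemma 2(iii), all weights $\omega\ge\rho^2G(x+\rho z)$ then satisfy (8) with $\gamma=1/(6000r^2)$. We use this $\gamma$ in every call of Algorithm 1 below. The last input of each call is at most $W$, so each call takes $\tilde O(1+V^{1/3})$ solves.

*The local problem.* Call Algorithm 1 with the vector $\rho c$, weights between $\rho^2G(x)$ and $2\rho^2G(x)$, and the number $W$. Let $\bar z$ and $\alpha$ be the first two outputs. For $\|z\|_\infty<24r$ define the convex function

$$F(z)=f(x+\rho z)-f(x)-(\nabla f(x)+\alpha c)^T(\rho z)+\Phi(z).$$

Let $S=\{z\in\mathcal M:F(z)\le0\}$. This is a convex set containing $0$.

For $z\in\mathcal M$ with $\|z\|_\infty\le3r$, put $Q=\|\rho z\|_{G(x)}^2$. Lemma 2(i) and (9) give

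$$F(z)\ge\tfrac13Q-\sqrt{2WQ}-6r^{3/2}W+\Phi(z)\ge\Phi(z)-7r^{3/2}W .$$

If $\|z\|_\infty=3r$, then $\Phi(z)\ge(2\cdot10^r-1)W$, because $\exp(3r)\ge4n\cdot10^r$. In that case $F(z)>0$. By convexity of $S$ we conclude that

$$\|z\|_\infty<3r,\qquad\Phi(z)\le7r^{3/2}W,\qquad F(z)\ge-7r^{3/2}W\qquad\text{for all } z\in S. \tag{12}$$

So $F$ attains its minimum $F^*$ over $\mathcal M$ at some $z^*\in S$.

Let $\lambda=1/(2r+10)$. By Lemmas 2(ii) and 3, and since $\cosh\xi-1\le\xi^2$ for $|\xi|\le1$,

$$F^*\le F(\lambda\bar z)\le\big((r+5)\lambda^2-\lambda\big)W=-\frac W{4r+20}\le-2V. \tag{13}$$

Put $\omega(z)=\rho^2G(x+\rho z)+(W/n)\cosh z$. For $|\xi|\le1$ we have $\xi^2/3\le\exp\xi-1-\xi\le\xi^2$. Together with Lemma 2 this gives, for $z\in S$ and $\|v\|_\infty\le1$,

$$\tfrac13\|v\|_{\omega(z)}^2\le F(z+v)-F(z)-\nabla F(z)^Tv\le(r+1)\|v\|_{\omega(z)}^2. \tag{14}$$

*The minimization.* Start with $z=0$ and $U=W$, and repeat the following. Compute $g$ and $\tilde\omega$ with

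$$\|g+\nabla F(z)\|_1\le U/4,\qquad\omega(z)\le\tilde\omega\le2\omega(z). \tag{15}$$

Let $(v,\beta,q)$ be the output of Algorithm 1 for $g,\tilde\omega,U$. If $g\in\mathcal M^\perp$, take $(0,2,0)$ instead, which satisfies Lemma 3(a), (b) and (9).

- If $\beta\le1$, replace $z$ by $z+v/(4r+4)$.
- If $\beta>1$, $18r^{3/2}U\le V$ and $U\|\tilde\omega\|_1\le V^2$, stop.
- Otherwise halve $U$.

If $\beta\le1$, then $g^Tv\ge U$ and hence $-\nabla F(z)^Tv\ge U/2$. By (14), $F$ decreases by at least $U/(16r+16)$. In particular $z$ stays in $S$.

If $\beta>1$, put $v^*=(z^*-z)/(6r)$, so that $\|v^*\|_\infty\le1$. Convexity and (14) give the first of the following inequalities, and (9) and (15) give the second:

$$\frac{F(z)-F^*}{6r}+\tfrac13\|v^*\|_{\omega(z)}^2\le-\nabla F(z)^Tv^*\le\sqrt{2U}\,\|v^*\|_{\omega(z)}+2\sqrt r\,U+\frac U4 .$$

Therefore

$$F(z)-F^*\le6r\big(\tfrac74+2\sqrt r\big)U\le18r^{3/2}U. \tag{16}$$

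By (12) and (16), each value of $U$ begins with $F(z)-F^*\le36r^{3/2}U$. So it is used in $O(r^{5/2})$ calls. On $S$ we have

$$\|\tilde\omega\|_1\le2\big(d+(8/7)^rd+8r^{3/2}W\big)=n^{O(1)}.$$

Since $N^{-2}\le V\le d$, the process stops after $O(\ell)$ halvings.

A relative error $\xi$ in the weights $w$ at $x$ and at $x+\rho z$ changes $\nabla F(z)$ by at most $2d\xi$ in the $\ell_1$ norm. So accuracy $\min\{1/3,U/(8d)\}$ suffices for (15). This proves the stated cost.

*The step.* At termination put

$$h=\rho z,\qquad k=g-\frac{\tilde\omega v+q}\beta\in\mathcal M^\perp,\qquad\Delta s=\alpha c-k/\rho .$$

Then $\Delta s\in\alpha c+\mathcal L^\perp$ and $|h|\le p/8$. By (13) and (16), $F(z)\le-V$. As $f$ is convex and $\Phi\ge0$, this implies $\alpha c^Th\ge V$.

By Lemma 3 and the stopping test, $\|\tilde\omega v\|_1\le(U\|\tilde\omega\|_1)^{1/2}\le V$ and $\|q\|_1\le V$. With (15) this gives $\|k+\nabla F(z)\|_1\le3V$. By (12),

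$$\|\nabla\Phi(z)\|_1\le\Phi(z)+W\le144r^{5/2}V.$$

Finally,

$$\rho\,\big(\nabla f(x+h)-\nabla f(x)-\Delta s\big)=k+\nabla F(z)-\nabla\Phi(z),$$

and $\rho_i\ge\eta/(48r)$ by (2). So the error in (10) is at most $48\cdot145\,r^{7/2}V/\eta\le\Lambda V/\eta$. □

A *leverage score computation* gives the diagonal of $D^{1/2}C(C^TDC)^{-1}C^TD^{1/2}$ for a diagonal matrix $D$. It requires one inversion of order $d$ and a few matrix products. Fazel, Lee, Padmanabhan and Sidford [10] showed that, for $r\ge4$, the $\ell_r$ Lewis weights of a full rank matrix with $O(n)$ rows can be found to relative accuracy $\xi$ with $O(r^3\ln(nr/\xi))$ leverage score computations.

**THEOREM 3:** *With the normalized base, Algorithm 2 finds an $\epsilon$-optimal pair for $(P)$ and $(D)$ with $\tilde O((d/\epsilon)^{1/3}+1/\epsilon)$ solves and $\tilde O(1/\epsilon)$ leverage score computations. For $\epsilon\ge d^{-1/2}$ both numbers are $\tilde O((d/\epsilon)^{1/3})$.*

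*Proof:* Now $N=\tilde O(1/\epsilon)$, $K=O(N\ell)$ and $V=d/N^2$. By Theorem 1 and Lemma 5 we need $\tilde O(N+(dN)^{1/3})$ solves and $\tilde O(N)$ evaluations of the weights. By [10], each evaluation takes $\tilde O(1)$ leverage score computations. □

## 5. CONCLUDING REMARKS

The inverse term enters the analysis in two places. In (2) it keeps every slack above $\eta/2$. In Lemma 1 it is negligible on slacks above $2\eta$. A rank of order $\log n$ gives both properties at once. With the logarithmic barrier alone, the same reasoning guarantees only slacks of order $\epsilon/n$, and the error estimate in (10) loses a factor $n$.

Our bounds are polynomial in $1/\epsilon$, so they do not give polynomiality in the input length. For $\epsilon<n^{-1/2}$ the classical bound remains better. Choosing between the two methods gives $\tilde O(\min\{(n/\epsilon)^{1/3},\sqrt n\})$ solves for every $\epsilon$.

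We have not proved a lower bound, and we do not know whether the exponent $1/3$ of $1/\epsilon$ can be reduced. We also do not know whether the leverage score computations in Theorem 3 can be replaced by the cheaper randomized estimates used in [13] and [16].

## APPENDIX

In this Appendix we write $T(\epsilon)=(n/\epsilon)^{1/3}+1/\epsilon$ and use Theorem 2. The same reductions can be combined with Theorem 3.

### A.1. $\ell_\infty$ REGRESSION

Let $\mathcal A=x^0+\mathcal K$, where $\mathcal K$ is a subspace of $\mathbb R^n$. This covers both the solution set of a linear system and the set of residuals of a regression problem.

**COROLLARY 1:** *A point of $\mathcal A$ whose $\ell_\infty$ norm is within a factor $1+\epsilon$ of the minimum can be found with $\tilde O(T(\epsilon))$ solves for the subspace $\mathcal K$.*

*Proof:* We may assume $0\notin\mathcal A$. Let $\mathcal L=\mathcal K+\mathbb Rx^0$, and choose $c\in\mathcal K^\perp$ with $c^Tx^0=1$. Then $\mathcal A=\{x\in\mathcal L:c^Tx=1\}$, and the minimum equals $1/\mathrm{opt}$. If $x$ belongs to an $\epsilon$-optimal pair, then $x/(c^Tx)$ is the required point.

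A solve for $\mathcal L$ takes two solves for $\mathcal K$. The first makes $x^0$ $D$-orthogonal to $\mathcal K$, after which the system splits. □

### A.2. LINEAR PROGRAMS WITH BOUNDED VARIABLES

After a shift and a scaling, any linear program with finite bounds on its variables has the form

$$\zeta^*=\min\{c^Tx:\ Ax=b,\ -e\le x\le e\}.$$

This includes the problems considered in [7].

**COROLLARY 2:** *If this problem is feasible, then a point $x$ with $Ax=b$, $c^Tx\le\zeta^*$ and $\|x\|_\infty\le1+\epsilon$ can be found with $\tilde O(T(\epsilon))$ solves, for $A$ or for $A$ with the row $c^T$ added. No starting point is needed.*

*Proof:* Corollary 1 gives $\bar x$ with $A\bar x=b$ and $\|\bar x\|_\infty\le1+\epsilon/4$. Let $\bar c$ be the projection of $c$ on the null space of $A$. If $\bar c=0$ we return $\bar x$. Otherwise scale $c$ so that $\|\bar c\|_2=1$. Then $\zeta^*\ge c^T\bar x-3\sqrt n$.

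For a level $\zeta\le c^T\bar x$, apply Corollary 1 with accuracy $\epsilon/4$ to $\{x:Ax=b,\ c^Tx=\zeta\}$. Accept $\zeta$ if the point found has $\ell_\infty$ norm at most $(1+\epsilon/4)^2$. Every level in $[\zeta^*,c^T\bar x]$ is attained on the segment from $\bar x$ to an optimal solution, and is therefore accepted. So every rejected level is below $\zeta^*$.

Bisection on $[c^T\bar x-3\sqrt n,\ c^T\bar x]$ thus gives, in $O(\ell)$ rounds, a point $x$ with

$$Ax=b,\qquad c^Tx\le\zeta^*+\epsilon/4,\qquad\|x\|_\infty\le(1+\epsilon/4)^2.$$

The point $x-(\epsilon/4)\bar c$ has the required properties. □

### A.3. HIGH ACCURACY UNDER AN ERROR BOUND

Let $x^-$ denote the negative part of $x$. Suppose that $\{x\ge0:Ax=b\}$ is nonempty, and that we know a number $\chi\ge2$ such that every solution of $Ax=b$ lies within $\ell_\infty$ distance $\chi\|x^-\|_\infty$ of this set.

**COROLLARY 3:** *If $\chi\le\sqrt n$, then, starting from any solution of $Ax=b$, the violation $\|x^-\|_\infty$ can be reduced by a factor $2^k$ with $k\,(n\chi)^{1/3}(\ln n)^{O(1)}$ solves.*

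*Proof:* Let $\delta=\|x^-\|_\infty>0$. The box with lower bounds $\max\{0,x_i-\chi\delta\}$ and upper bounds $x_i+\chi\delta$ contains a solution of $Ax=b$. Its half-widths lie in $(0,\chi\delta]$. Map this box to $[-1,1]^n$ and apply Corollary 1 with $\epsilon=1/(2\chi)$. The new point violates the lower bounds by at most $\delta/2$. Repeat this $k$ times, and note that $\chi\le(n\chi)^{1/3}$. □

## REFERENCES

1. K. AXIOTIS, A. MĄDRY and A. VLADU, Circulation Control for Faster Minimum Cost Flow in Unit-Capacity Graphs, *Proc. FOCS*, 2020.
2. Y. CARMON, A. JAMBULAPATI, Q. JIANG, Y. JIN, Y. T. LEE, A. SIDFORD and K. TIAN, Acceleration with a Ball Optimization Oracle, *Proc. NeurIPS*, 2020.
3. C. W. CARROLL, The Created Response Surface Technique for Optimizing Nonlinear Restrained Systems, *Operations Research*, 1961, *9*, pp. 169-184.
4. L. CHEN, R. KYNG, Y. P. LIU, R. PENG, M. PROBST GUTENBERG and S. SACHDEVA, Maximum Flow and Minimum-Cost Flow in Almost-Linear Time, *Proc. FOCS*, 2022.
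5. H. H. CHIN, A. MĄDRY, G. L. MILLER and R. PENG, Runtime Guarantees for Regression Problems, *Proc. ITCS*, 2013.
6. P. CHRISTIANO, J. A. KELNER, A. MĄDRY, D. A. SPIELMAN and S.-H. TENG, Electrical Flows, Laplacian Systems, and Faster Approximation of Maximum Flow in Undirected Graphs, *Proc. STOC*, 2011.
7. D. DEN HERTOG, C. ROOS and T. TERLAKY, Inverse Barrier Methods for Linear Programming, *RAIRO Recherche opérationnelle*, 1994, *28*, pp. 135-163.
8. I. I. DIKIN, Iterative Solution of Problems of Linear and Quadratic Programming, *Soviet Mathematics Doklady*, 1967, *8*, pp. 674-675.
9. A. ENE and A. VLADU, Improved Convergence for $\ell_1$ and $\ell_\infty$ Regression via Iteratively Reweighted Least Squares, *Proc. ICML*, 2019.
10. M. FAZEL, Y. T. LEE, S. PADMANABHAN and A. SIDFORD, Computing Lewis Weights to High Precision, *Proc. SODA*, 2022.
11. A. V. FIACCO and G. P. MCCORMICK, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, Wiley, New York, 1968.
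12. C. C. GONZAGA, An Algorithm for Solving Linear Programming Problems in $O(n^3L)$ Operations, in *Progress in Mathematical Programming*, N. Megiddo ed., Springer, New York, 1989, pp. 1-28.
13. A. JAMBULAPATI, Y. P. LIU and A. SIDFORD, Improved Iteration Complexities for Overconstrained $p$-Norm Regression, *Proc. STOC*, 2022.
14. N. KARMARKAR, A New Polynomial-Time Algorithm for Linear Programming, *Combinatorica*, 1984, *4*, pp. 373-395.
15. T. KATHURIA, Y. P. LIU and A. SIDFORD, Unit Capacity Maxflow in Almost $O(m^{4/3})$ Time, *Proc. FOCS*, 2020.
16. Y. T. LEE and A. SIDFORD, Solving Linear Programs with $\tilde O(\sqrt{\mathrm{rank}})$ Linear System Solves, arXiv:1910.08033, 2019.
17. A. MĄDRY, Navigating Central Path with Electrical Flows: From Flows to Matchings, and Back, *Proc. FOCS*, 2013.
18. A. MĄDRY, Computing Maximum Flow with Augmenting Electrical Flows, *Proc. FOCS*, 2016.
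19. J. RENEGAR, A Polynomial-Time Algorithm, Based on Newton's Method, for Linear Programming, *Mathematical Programming*, 1988, *40*, pp. 59-93.
20. A. VLADU, Breaking the Barrier of Self-Concordant Barriers: Faster Interior Point Methods for M-Matrices, arXiv:2504.20619, 2025.
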